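# AN EXACT TEACHER CAN ERASE COVARIATE EFFECTS: A SHARP COLLAPSE THRESHOLD FOR BAYESIAN SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A teacher that knows the true hazards is the natural best case for survival distillation. For a regular student of fixed dimension, borrowing weight $\eta$ then divides asymptotic mean squared error by $(1+\eta)^2$ and makes credible intervals conservative. We show that both conclusions can fail for high-dimensional students that learn the scale of their covariate effects. When the true effects are small and Gaussian, with signal-to-noise ratio below $\eta/(1+\eta)^2$, the guided posterior collapses to a single survival curve for the training patients. This holds for every student whose prior gives that curve enough mass, and the threshold is sharp. Collapse also occurs for fixed-width SiLU networks with order $n$ well-spread inputs, when the truth is drawn from the student's own prior and has small output weights. There, coverage tends to zero under every guidance loss in a broad smooth class. In a local limit of a multicenter model, leave-one-patient-out selection can choose a weight whose 95% intervals have 28% coverage. Finally, with a correct prior and an exact teacher, averaging posteriors over outcomes sampled from the teacher never increases prior-averaged squared error.

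## 1 INTRODUCTION

Survival distillation supplements a small censored cohort with hazards predicted by an external teacher (Deng et al., 2026). Anonymous (2027) turns the distillation loss into a generalized posterior and analyzes *exact guidance*, in which the teacher reports the true hazards. Sampling variance falls by a factor $(1+\eta)^2$ and posterior variance by a factor $1+\eta$. Predictions therefore improve, and the excess interval width can be removed by rescaling. That analysis assumes an identifiable student of fixed dimension and a negligible prior. The method itself is applied to full neural networks, in one case with 127 predictors and 83 events.

We ask how far the exact-guidance conclusions can be extended. The obstacle is the same gap between the two variances. Soft targets are less noisy than the update assumes. A student that learns the overall size of its covariate effects subtracts too much noise from the variation it sees, and can conclude that there are no effects. It then reports nearly the same survival curve for every patient, with narrow intervals. No teacher error, model misspecification or approximate inference is needed.

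We make three contributions. First, we bound the guided posterior for arbitrary students under small Gaussian effects, and identify the sharp collapse threshold $\eta/(1+\eta)^2$. Second, we prove vanishing coverage for the neural architectures of Anonymous (2027), with many inputs, on a set of truths of positive prior probability. We also show in a multicenter model that predictive selection of $\eta$ need not restore coverage. Third, we give a modified update with finite-sample, prior-averaged guarantees under exact guidance.

## 2 RELATED WORK

**Distillation from accurate teachers.** Menon et al. (2021) show that true class probabilities reduce the variance of the training objective. Morad et al. (2026) and Xie et al. (2026) obtain related variance reductions for stochastic gradient methods. Fang et al. (2024) interpret guidance as a prior, and Anonymous (2027), the closest work, derives its local effect on survival-probability uncertainty. Known drawbacks of soft labels include amplified regularization under repeated self-distillation (Mobahi et al., 2020) and exposure bias in generation (Wang et al., 2026). In our examples the teacher is exact, and the variance reduction itself causes the failure.

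**Mismatched posteriors and collapse.** Uninformative phases are known for rank-one Gaussian estimation with a wrong signal-to-noise ratio (Pourkamali & Macris, 2021), for regularized networks (Ziyin & Ueda, 2022), and for tempered variational linear networks (Zhang & Randrianarisoa, 2026). It is also familiar that underdispersed data produce zero estimates of a variance component. We show that exact guidance creates such a mismatch in a correct model. Our bounds apply to the exact generalized posterior under censoring, without solving the student model. They adapt the likelihood-ratio and prior-mass argument for posterior contraction (Zhang, 2006) to a center that differs from the truth. The key inequality resembles the optimality condition of Lindsay (1983) for a one-point mixing distribution.

**Simulated observations.** Averaging posteriors over imaginary data underlies expected-posterior priors (Pérez & Berger, 2002). Adding noise to restore calibration underlies noisy approximate Bayesian computation (Fearnhead & Prangle, 2012). Our modified update applies these ideas to distillation, and its coverage bound uses the factor-two argument of Meng (1994).

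## 3 SURVIVAL DISTILLATION WITH AN EXACT TEACHER

### 3.1 Teacher-guided posterior

The number of intervals $K$ is fixed, and the covariates $x_1,\dots,x_n$ are deterministic. The true hazard vectors $\lambda_i\in(0,1)^K$ are random. Given them, the event intervals $T_i$ are independent. The censoring intervals $C_i\le K$ are i.i.d. and independent of everything else, with $g_k=\Pr(C_i\ge k)$ and $g_K>0$. The outcome $o_i$ consists of $A_{ik}=1\{T_i\ge k,\,C_i\ge k\}$ and $\delta_{ik}=A_{ik}1\{T_i=k\}$.

For candidate hazards $u\in(0,1)^K$, the likelihood and the Kullback–Leibler (KL) guidance loss are

$$L_u(o)=\prod_k u_k^{\delta_k}(1-u_k)^{A_k-\delta_k},\qquad q(\lambda,u;o)=\sum_k A_kD_{\rm KL}\{\mathrm{Bern}(\lambda_k)\,\|\,\mathrm{Bern}(u_k)\}.\tag{1}$$

A student has hazards $u_\theta(x)$, survival probabilities $S_\theta(t_k\mid x)=\prod_{l\le k}\{1-u_{\theta,l}(x)\}$, and a proper prior $\pi$. Under exact guidance its posterior is

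$$\Pi_\eta(d\theta)\propto\exp\Big\{-\sum_iM(\lambda_i,u_\theta(x_i);o_i)\Big\}\pi(d\theta),\qquad M=-\log L_u+\eta q.\tag{2}$$

We write $\Pi f$ for a posterior expectation and set $b=1+\eta$. The expectation $\mathbb E$ averages over true hazards and outcomes, as do coverage probabilities. Weights do not vary with $n$.

### 3.2 Collapse and borrowing selection

For a covariate-free hazard vector $\mu\in(0,1)^K$, define

$$\mathcal D_n(\theta)=\sum_i|u_\theta(x_i)-\mu|^2,\qquad \Lambda_n=-\log\pi\Big\{\max_i|u_\theta(x_i)-\mu|\le 1/n\Big\}.\tag{3}$$

The posterior *collapses* when $\Pi_\eta\mathcal D_n$ is negligible relative to the true dispersion $\mathbb E\sum_i|\lambda_i-\mu|^2$. The quantity $\Lambda_n$ is the prior cost of ignoring the covariates. A fixed-width network can do so by shrinking finitely many output weights, so this cost can be small however many inputs it has.

The selector of Anonymous (2027) maximizes $\sum_i\log\mathrm{CPO}_i$ over a finite grid of weights. Here $\mathrm{CPO}_i$ is the posterior mean of patient $i$'s likelihood after both of that patient's losses are removed from (2). We study the exact criterion.

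## 4 COLLAPSE AND SURVIVAL-PROBABILITY UNCERTAINTY

### 4.1 Exact guidance: the collapse threshold

The following calculation motivates the threshold. Standardize a covariate effect $\beta^0$ so that its target-only estimate is $\beta^0+\xi$, with $\xi\sim N(0,1)$. Exact guidance changes the estimate to $\beta^0+\xi/b$, but the curvature of (2) corresponds to noise variance $1/b$. The update overstates the noise variance by

$$s_\eta=\frac1b-\frac1{b^2}=\frac{\eta}{(1+\eta)^2}.\tag{4}$$

True effects with variance below $s_\eta$ fit inside this excess.

Proposition 3 proves a version of this for arbitrary students. Let the true logits be $\operatorname{logit}\mu_k+\zeta_i$, where $\zeta\sim N(0,\Sigma_n)$ has diagonal entries uniformly $o(1/\log n)$. Let $I$ be one patient's Fisher information for a common logit shift. If $\limsup I\|\Sigma_n\|_{\rm op}<s_\eta$, then

$$\Pi_\eta\mathcal D_n=O_p(1+\Lambda_n)+o_p(\operatorname{tr}\Sigma_n).\tag{5}$$

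The true dispersion has order $\operatorname{tr}\Sigma_n$. Hence every student with $1+\Lambda_n=o(\operatorname{tr}\Sigma_n)$ collapses, whatever its architecture.

### 4.2 Neural students with a correct prior

Collapse does not require effects that vanish with $n$. Consider the fixed-width student

$$\operatorname{logit}u_\theta(x)=a+B\,\mathrm{SiLU}(Wx+w_0),\tag{6}$$

with Gaussian weights and output-weight scale $\sigma$. Draw the truth from this same prior. Take unit-norm covariates with $\|\sum_ix_ix_i^\top\|_{\rm op}$ bounded, which requires at least order $n$ inputs. An example is a categorical predictor with boundedly many patients per level.

Proposition 4 gives a set of truths on which $\Pi_\eta\mathcal D_n=O_p(\log n)$, while the true dispersion has order $n$. On this set, coverage of a random training patient's survival probability tends to zero. Rescaling the interval by a constant does not help. The set has positive prior probability for every $\sigma$, and its probability tends to one as $\sigma\to0$. Target-only intervals have exactly nominal prior-averaged coverage.

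Point estimation can fail too. If $m_n$ further patients share the chosen covariate, with $m_n\to\infty$ and $m_n=o(\log n)$, the target-only posterior mean is consistent and the guided mean is not. All these conclusions persist if the risk-set mask is removed, if the intervals receive different positive weights, or if KL is replaced by squared error on hazards or survival curves.

### 4.3 Sharpness and predictive selection

Consider $p$ centers of $m$ patients each, with a known baseline hazard and standardized center effects of variance $s$. The student has Gaussian center effects and learns their variance. For small hazards, $s$ is approximately the number of events per center times the variance of the center log hazard ratios. Ten events per center and a standard deviation of 0.15 give $s\approx0.225$, below the threshold $s_1=0.25$.

Let $m\to\infty$ and then $p\to\infty$. Proposition 5 shows that the learned variance tends to $v_\eta=(s-s_\eta)_+$. The standardized survival-probability error has limiting variance $\mathcal R_\eta$, and nominal $1-\gamma$ intervals have limiting coverage $\mathcal C_\eta$, where

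$$\alpha=\frac{bv_\eta}{1+bv_\eta},\qquad \mathcal R_\eta=(1-\alpha)^2s+\frac{\alpha^2}{b^2},\qquad \mathcal C_\eta=2\Phi\Big(z_{1-\gamma/2}\sqrt{\frac{\alpha}{b\mathcal R_\eta}}\Big)-1.\tag{7}$$

Thus collapse stops exactly at $s_\eta$.

Table 1: **Limiting error and coverage of 95% intervals.** Entries evaluate (7) on the weight grid of Anonymous (2027).

| $\eta$ | 0 | 0.25 | 1 | 3 | 10 | 30 |
|---|---|---|---|---|---|---|
| Threshold $s_\eta$ | 0 | .160 | .250 | .188 | .083 | .031 |
| $\mathcal R_\eta/\mathcal R_0$ at $s=1/4$ | 1 | 1.04 | 1.25 | .81 | .17 | .02 |
| Coverage (%) at $s=1/4$ | 95 | 78 | 0 | 72 | 99 | 100 |
| $\mathcal R_\eta/\mathcal R_0$ at $s=1/31$ | 1 | 1.03 | 1.03 | 1.03 | 1.03 | .97 |
| Coverage (%) at $s=1/31$ | 95 | 0 | 0 | 0 | 0 | 28 |

In this limit, the subject-deletion criterion selects a weight minimizing $\mathcal R_\eta$. It rejects full collapse but can prefer partial collapse. At $s=1/31$ it selects $\eta=30$, which lowers error by 3% and lowers coverage from 95% to 28% (Corollary 6).

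### 4.4 Averaging posteriors over teacher outcomes

Given teacher hazards $\widetilde\lambda_{ik}$, draw $N_{ik}\sim\mathrm{Poisson}(\eta A_{ik})$ and $\widetilde\delta_{ik}\sim\mathrm{Binomial}(N_{ik},\widetilde\lambda_{ik})$, independently across cells. Let $\Pi^*$ be the ordinary posterior after adding these pseudo-outcomes to the data. Update (2) averages the log density of $\Pi^*$ over the draws and renormalizes. Let $\overline\Pi_\eta$ instead be the average of $\Pi^*$ itself.

With a correct prior and an exact teacher, the mean of $\overline\Pi_\eta$ never has larger prior-averaged squared error than the target-only mean. Its 95% intervals have prior-averaged coverage at least 90%. Both statements hold for every student and sample size. When the mean of $\Pi^*$ has the usual regular expansion, averaging also retains the $(1+\eta)^{-2}$ variance reduction (Proposition 7).

## 5 DISCUSSION

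The gap between posterior and sampling variance widens intervals in a regular model, but it can erase effects when the student learns their scale. Extending the exact-guidance theory to networks with many inputs therefore requires further assumptions, such as a signal-strength condition, or a different update.

Our conclusions concern training covariates. The neural collapse set is not given numerically, and for large $\sigma$ we show only that its probability is positive. Formula (7) is an iterated limit. We do not claim that the experiments of Anonymous (2027) lie in the collapse regime. The averaged update needs repeated posterior fits, and its finite-sample guarantees do not cover imperfect teachers.

## REFERENCES

Anonymous. Learning and uncertainty in generalized Bayesian discrete-time survival distillation. ICLR submission, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

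F. Deng, L. Luo, D. Wang, Q. Li, L. Kong, and K. He. Discrete survival knowledge distillation for competing risks analysis. In *ICML*, 2026.

L. Fang, Y. Chen, W. Zhong, and P. Ma. Bayesian knowledge distillation: A Bayesian perspective of distillation with uncertainty quantification. In *ICML*, 2024.

P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation. *Journal of the Royal Statistical Society B*, 74:419–474, 2012.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 11:86–94, 1983.

X.-L. Meng. Posterior predictive p-values. *Annals of Statistics*, 22:1142–1160, 1994.

A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. In *ICML*, 2021.

H. Mobahi, M. Farajtabar, and P. L. Bartlett. Self-distillation amplifies regularization in Hilbert space. In *NeurIPS*, 2020.

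I. Morad, N. Shlezinger, and Y. C. Eldar. SGD-based knowledge distillation with Bayesian teachers: Theory and guidelines. arXiv:2601.01484, 2026.

J. M. Pérez and J. O. Berger. Expected-posterior prior distributions for model selection. *Biometrika*, 89:491–512, 2002.

F. Pourkamali and N. Macris. Mismatched estimation of rank-one symmetric matrices under Gaussian noise. arXiv:2107.08927, 2021.

G. Wang et al. The bridge-garden dilemma in LLM distillation: Why mixing hard and soft labels works. arXiv:2605.26246, 2026.

A. Xie, L. Schmidt, and J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230, 2026.

I. Zhang and T. Randrianarisoa. The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132, 2026.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

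L. Ziyin and M. Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Conditions and notation

Outcomes take finitely many values. Their probabilities under hazards $u$ are $P_u(o)=w(o)L_u(o)$, where $w$ depends only on the censoring law. Put $R_k(u)=P_u(A_k=1)=g_k\prod_{l<k}(1-u_l)$.

Call a guidance loss $q\ge0$ *regular* if it satisfies two conditions.

1. For $\lambda\in(0,1)^K$, $q(\lambda,\lambda;o)=0$. For each compact set of such $\lambda$, there is $c_0>0$ with $q(\lambda,u;o)\ge c_0\sum_kA_k(\lambda_k-u_k)^2$ for all $u,o$.
2. The loss and its first two $u$-derivatives are continuous on $[0,1]^K\times(0,1)^K$. The gradient $\nabla_uq$ is Lipschitz in $\lambda\in[0,1]^K$, uniformly for $u$ in compact sets.

Squared hazard error is regular, and so is KL by Pinsker's inequality. Both remain regular without the mask or with positive interval weights. Squared survival-curve error $\sum_ke_k^2$, where $e_k=S_u(t_k)-S_\lambda(t_k)$, is regular because $e_k-(1-u_k)e_{k-1}=S_\lambda(t_{k-1})(\lambda_k-u_k)$.

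We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): if $\Psi$ is an $L$-Lipschitz function of a standard Gaussian vector, then

$$\log\mathbb Ee^\Psi\le\mathbb E\Psi+L^2/2.\tag{8}$$

Positive constants $c,C$ may change between occurrences and never depend on $n$.

### A.2 Comparison with a covariate-free student

Fix $\eta>0$ and a regular loss. For a center $\mu$, define

$$F(\lambda,u)=\log\sum_oP_\lambda(o)\,e^{M(\lambda,\mu;o)-M(\lambda,u;o)},$$

$$\Gamma(\lambda)=-\sum_oP_\lambda(o)\nabla_uM(\lambda,\mu;o),\qquad J=\eta\sum_oP_\mu(o)\nabla_u^2q(\mu,\mu;o).$$

**Lemma 1** (A sufficient condition for collapse). *Let $\mathcal E$ be an event determined by the true hazards. Suppose that $c>0$ and $t\ge0$ satisfy*

$$\mathbb E\Big[1_{\mathcal E}\exp\sum_iF(\lambda_i,u_i)\Big]\le\exp\Big\{t-c\sum_i|u_i-\mu|^2\Big\}\tag{9}$$

*for all deterministic $u_1,\dots,u_n\in(0,1)^K$. For $n\ge n_0$, every student and prior then satisfy*

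$$\mathbb E[1_{\mathcal E}\,\Pi_\eta\mathcal D_n]\le(C+t+\Lambda_n)/c.$$

*The constants $n_0,C$ depend only on $\mu,\eta,q$.*

**Lemma 2** (One-patient bound). *Let $\mathcal M\subset(0,1)^K$ be compact and $\varepsilon\in(0,1)$. The matrix $J$ is uniformly positive definite over $\mu\in\mathcal M$. There are $r,\rho,c_1,C>0$ such that, for all $\mu\in\mathcal M$, all $\lambda,u$, and $d=u-\mu$,*

$$F(\lambda,u)\le C|d|^2\,1\{|\lambda-\mu|>\rho\}+\begin{cases}\Gamma(\lambda)^\top d-\dfrac{1-\varepsilon}{2}\,d^\top Jd,&|d|\le r,\\[4pt]-c_1|d|^2,&|d|>r.\end{cases}\tag{10}$$

### A.3 Collapse under exact guidance

**Proposition 3** (Collapse below the threshold). *Use the loss (1) with $\eta>0$. Fix $\mu$ and set $I=\sum_kR_k(\mu)\mu_k(1-\mu_k)$. Suppose $\operatorname{logit}\lambda_{ik}=\operatorname{logit}\mu_k+\zeta_i$, where $\zeta\sim N(0,\Sigma_n)$ and*

$$\max_i\Sigma_{n,ii}=o(1/\log n),\qquad\limsup_nI\|\Sigma_n\|_{\rm op}<s_\eta.$$

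*There are events $\mathcal E_n$ with probability tending to one and a constant $C$ such that, for all large $n$ and every student and prior,*

$$\mathbb E[1_{\mathcal E_n}\Pi_\eta\mathcal D_n]\le C\Big(1+\Lambda_n+\sum_i\Sigma_{n,ii}^2\Big).\tag{11}$$

*Also $\mathbb E\sum_i|\lambda_i-\mu|^2\asymp\operatorname{tr}\Sigma_n$.*

For the network (6), fix the width $h$ and use independent prior blocks. The entries of $W$ and $w_0$ are i.i.d. $N(0,1)$, and $a$ has a fixed positive continuous density. The head $B\in\mathbb R^{K\times h}$ either has i.i.d. $N(0,\sigma^2)$ entries or repeats one such row. These choices include the unsmoothed interval-specific student and the shared-risk student of Anonymous (2027). The input dimension may vary with $n$.

**Proposition 4** (Neural collapse under a correct prior). *Fix a regular loss, $\eta>0$ and $\kappa<\infty$. Suppose $|x_i|=1$ and $\|\sum_ix_ix_i^\top\|_{\rm op}\le\kappa$. Draw the truth $\theta_0$ from the prior, and let $\omega$ denote its blocks $(a,B,w_0)$. For a fixed $k$ and an independent uniform index $i_*$, put $\phi(\theta)=S_\theta(t_k\mid x_{i_*})$ and $\phi_0=\phi(\theta_0)$.*

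*There is a set $\Omega$, independent of $n$ and $\sigma$, whose prior probability is positive for every $\sigma>0$ and tends to one as $\sigma\to0$. Conditionally on any $\omega\in\Omega$, the following hold.*

*(a) For some $\mu=\mu(\omega)$, $\mathbb E\,\Pi_\eta\mathcal D_n=O(\log n)$, whereas $\mathbb E\sum_i|\lambda_i-\mu|^2\ge cn$.*

*(b) Equal-tailed credible intervals for $\phi$ at any fixed level have coverage tending to zero. So do the intervals $\Pi_\eta\phi\pm z_n(\operatorname{Var}_{\Pi_\eta}\phi)^{1/2}$ whenever $z_n=o(\sqrt{n/\log n})$.*

*(c) After $m_n=o(\log n)$ patients with covariate $x_{i_*}$ are added, the guided posterior mean still satisfies $\liminf\mathbb E(\Pi_\eta\phi-\phi_0)^2\ge\operatorname{Var}(\phi_0\mid\omega)>0$.*

*Averaged over the whole prior, target-only equal-tailed intervals have exactly nominal coverage. In setting (c), the target-only mean has prior-averaged squared error at most $1/(g_Km_n)$.*

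### A.4 The multicenter model

Use the loss (1), fix $\mu$, and put $\tau=(mI)^{-1/2}$. Each of $p$ centers has $m$ patients, with logits $\operatorname{logit}\mu_k+\tau\beta_j$ in center $j$. The true effects $\beta_j^0$ are i.i.d. $N(0,s)$, with $s>0$. Under the student prior, the $\beta_j$ are i.i.d. $N(0,v)$ given $v$. The fixed prior $\varpi$ of $v$ has support $[0,\bar v]$, where $\bar v>s$. Let $\phi$ be a survival probability in center 1. Let $\dot\phi<0$ be its derivative with respect to a common logit shift at $\mu$.

**Proposition 5** (Error, coverage and selection). *Fix $\eta\ge0$. Let $m\to\infty$ and then $p\to\infty$. With the notation of (7):*

*(a) $p^{-1}\Pi_\eta\mathcal D_n\to v_\eta I^{-1}\sum_k\mu_k^2(1-\mu_k)^2$ in probability.*

*(b) $(\Pi_\eta\phi-\phi_0)/(\tau\dot\phi)\Rightarrow N(0,\mathcal R_\eta)$, and equal-tailed coverage tends to $\mathcal C_\eta$.*

*(c) On a fixed finite grid, the subject-deletion criterion selects a minimizer of $\mathcal R_\eta$ with probability tending to one.*

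**Corollary 6** (Sharpness and coverage after selection).

*(a) For every $\eta>0$, Proposition 3 becomes false if $s_\eta$ is replaced by a larger number.*

*(b) Suppose the grid contains $0$ and $\eta_*>0$, and every other grid weight has $s_\eta\ge1/(1+\eta_*)$. In the limit of Proposition 5 with $s=1/(1+\eta_*)$, the criterion selects $\eta_*$. The selected interval has limiting coverage*

$$2\Phi\Big(z_{1-\gamma/2}\sqrt{\frac{1+\eta_*}{1+\eta_*+\eta_*^2}}\Big)-1,$$

*which tends to zero as $\eta_*\to\infty$.*

### A.5 The averaged posterior

**Proposition 7** (Guarantees for posterior averaging). *Suppose the teacher is exact.*

*(a) Let $\theta_0\sim\pi$. For every student, sample size, $\eta\ge0$ and bounded functional $\phi$,*

$$\mathbb E(\overline\Pi_\eta\phi-\phi_0)^2\le\mathbb E(\Pi^*\phi-\phi_0)^2\le\mathbb E(\Pi_0\phi-\phi_0)^2.$$

*The equal-tailed $1-\gamma$ interval of $\overline\Pi_\eta$ has coverage at least $1-2\gamma$.*

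*(b) Fix $\theta_0$ instead. Suppose that, for deterministic coefficients $c_{nik}$,*

$$\sqrt n(\Pi^*\phi-\phi_0)=\frac1{b\sqrt n}\sum_{i,k}c_{nik}\big\{(\delta_{ik}-A_{ik}\lambda_{ik})+(\widetilde\delta_{ik}-N_{ik}\lambda_{ik})\big\}+o_{L^2}(1).$$

*Then $\sqrt n(\overline\Pi_\eta\phi-\phi_0)$ has the same expansion without the terms $\widetilde\delta_{ik}-N_{ik}\lambda_{ik}$.*

In the usual regular expansion, the $c_{nik}$ are the target-only influence coefficients. The leading error in (b) is then the target-only error divided by $1+\eta$.

### A.6 Proofs

*Proof of Lemma 1.* Put $\Delta(\theta)=\sum_i\{M(\lambda_i,\mu;o_i)-M(\lambda_i,u_\theta(x_i);o_i)\}$, so that $d\Pi_\eta\propto e^\Delta d\pi$. The gradient $\nabla_uM$ is bounded near $\mu$, uniformly in $\lambda$ and $o$. Hence $|\Delta|\le C$ on the set defining $\Lambda_n$, and $\int e^\Delta d\pi\ge e^{-C-\Lambda_n}$.

For fixed $\theta$, the conditional expectation of $e^\Delta$ given the true hazards is $\exp\sum_iF(\lambda_i,u_\theta(x_i))$. Fubini's theorem and (9) give

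$$\mathbb E\big[1_{\mathcal E}\,\Pi_\eta e^{c\mathcal D_n}\big]\le e^{C+\Lambda_n+t}.$$

By Jensen's inequality,

$$\exp\{c\,\mathbb E[1_{\mathcal E}\Pi_\eta\mathcal D_n]\}\le\mathbb E\,\Pi_\eta e^{c1_{\mathcal E}\mathcal D_n}\le1+e^{C+\Lambda_n+t}.$$

Take logarithms. □

*Proof of Lemma 2.* Since $P_\lambda L_u=P_uL_\lambda$,

$$F(\lambda,u)=\log\sum_oP_u(o)\frac{L_\lambda(o)}{L_\mu(o)}\,e^{\eta q(\lambda,\mu;o)-\eta q(\lambda,u;o)}.\tag{12}$$

*Nearby candidates.* By definition, $F(\lambda,\mu)=0$ and $\nabla_uF(\lambda,\mu)=\Gamma(\lambda)$. The function $q(\mu,\cdot\,;o)$ and its gradient vanish at $\mu$. Thus (12) gives $F(\mu,\mu+d)=-d^\top Jd/2+o(|d|^2)$, so $\nabla_u^2F(\mu,\mu)=-J$. Condition 1 gives $J\succeq2\eta c_0\operatorname{diag}\{R_k(\mu)\}$.

The Hessian of $F$ is jointly continuous in $(\lambda,u,\mu)$. Choose $r$, less than half the distance from $\mathcal M$ to the boundary of the cube, so that $\nabla_u^2F\preceq-(1-\varepsilon)J$ whenever $|d|\le r$ and $|\lambda-\mu|\le r$. The Hessian is bounded for $|d|\le r$ and all $\lambda\in[0,1]^K$. Taylor's theorem proves the first case of (10) for any $\rho\le r$.

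*Distant candidates.* Suppose $|d|>r$, and let $k$ be the first index with $|d_k|>r/\sqrt K$. The earlier coordinates of $u$ are bounded away from one, so $R_k(u)\ge c_2>0$ uniformly. If $|\lambda-\mu|\le\rho\le r/(2\sqrt K)$, Condition 1 gives $q(\lambda,u;o)\ge c_0r^2/(4K)$ whenever $A_k=1$. Therefore

$$\sum_oP_u(o)e^{-\eta q(\lambda,u;o)}\le1-c_2\big(1-e^{-\eta c_0r^2/(4K)}\big)<1.$$

The remaining factor $(L_\lambda/L_\mu)e^{\eta q(\lambda,\mu;o)}$ in (12) tends uniformly to one as $\rho\to0$. For small $\rho$, it follows that $F\le-c\le-c|d|^2/K$.

For arbitrary $\lambda$, the inequality $M\ge0$ gives $F\le\max_oM(\lambda,\mu;o)\le C\le C|d|^2/r^2$. Enlarging the constant in the first term of (10) completes the proof. □

*Proof of Proposition 3.* For KL guidance, differentiation gives

$$\Gamma_k(\lambda)=\frac{bR_k(\lambda)(\lambda_k-\mu_k)}{\mu_k(1-\mu_k)},\qquad J=\eta H,\qquad H=\operatorname{diag}\Big\{\frac{R_k(\mu)}{\mu_k(1-\mu_k)}\Big\}.$$

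Let $\lambda(z)$ have logits $\operatorname{logit}\mu_k+z$, and put $G(z)=\Gamma(\lambda(z))$. Then $G(0)=0$ and $G_k'(0)=bR_k(\mu)$. Hence $|H^{-1/2}G'(0)|^2=b^2I$.

Choose $\varepsilon$ with $b^2\limsup I\|\Sigma_n\|_{\rm op}<(1-\varepsilon)\eta$, and apply Lemma 2. Set $\epsilon_n=2(\max_i\Sigma_{n,ii}\log n)^{1/2}\to0$ and $\mathcal E_n=\{\max_i|\zeta_i|\le\epsilon_n\}$. A union bound gives $\Pr(\mathcal E_n^c)\le2/n$. Let $\chi$ clip its argument to $[-\epsilon_n,\epsilon_n]$.

Fix $u_1,\dots,u_n$. Put $d_i=u_i-\mu$, $\mathcal N=\{i:|d_i|\le r\}$ and $\Psi=\sum_{i\in\mathcal N}G(\chi(\zeta_i))^\top d_i$. For large $n$, on $\mathcal E_n$,

$$\sum_iF(\lambda_i,u_i)\le\Psi-\frac{(1-\varepsilon)\eta}{2}\sum_{i\in\mathcal N}d_i^\top Hd_i-c_1\sum_{i\notin\mathcal N}|d_i|^2.$$

Write $\zeta=\Sigma_n^{1/2}Z$ with $Z$ standard Gaussian. As a function of $Z$, $\Psi$ has squared Lipschitz constant at most

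$$\{b^2I+o(1)\}\,\|\Sigma_n\|_{\rm op}\sum_{i\in\mathcal N}d_i^\top Hd_i,$$

where the $o(1)$ term does not depend on the $u_i$. By (8) and the choice of $\varepsilon$, the left side of (9) is at most $\exp\{\mathbb E\Psi-2c\sum_i|d_i|^2\}$ for some $c>0$.

By symmetry, $\mathbb E\chi(\zeta_i)=0$. Taylor's theorem therefore gives $|\mathbb EG(\chi(\zeta_i))|\le C\Sigma_{n,ii}$, and

$$\mathbb E\Psi\le C\sum_i\Sigma_{n,ii}|d_i|\le c\sum_i|d_i|^2+C'\sum_i\Sigma_{n,ii}^2.$$

Lemma 1 yields (11). Finally, $\lambda(\cdot)$ is Lipschitz with $\lambda'(0)\ne0$, so $\mathbb E|\lambda_i-\mu|^2\asymp\Sigma_{n,ii}$ uniformly in $i$. □

*Proof of Proposition 4.* Condition on $\omega$. Since $|x_i|=1$, every $\lambda_i$ has the law of $\operatorname{expit}\{a+B\,\mathrm{SiLU}(Z+w_0)\}$, with $Z\sim N(0,I_h)$. This law does not depend on $n$. Fix an integer $N$ and suppose $|a|+|w_0|\le N$. Put $\lambda^\circ=\operatorname{expit}(a)$, and choose a compact $\mathcal M\subset(0,1)^K$ containing all such $\lambda^\circ$ in its interior.

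*The center.* Let $\overline M(\lambda,u)=\sum_oP_\lambda(o)M(\lambda,u;o)$. The information inequality and Condition 1 give

$$\overline M(\lambda^\circ,u)-\overline M(\lambda^\circ,\lambda^\circ)\ge c|u-\lambda^\circ|^2.$$

Since $|\mathrm{SiLU}(z)|\le|z|$, we have $\mathbb E|\lambda_1-\lambda^\circ|\le\|B\|_{\rm op}(\sqrt h+N)$. By uniform continuity, $\mathbb E\overline M(\lambda_1,u)\to\overline M(\lambda^\circ,u)$ as $B\to0$, uniformly in $u\in\mathcal M$ and $(a,w_0)$.

Let $\mu$ minimize $\mathbb E\overline M(\lambda_1,u)$ over $\mathcal M$. Then $\mu\to\lambda^\circ$ uniformly, so $\mu$ is interior for small $B$. Consequently,

$$\mathbb E\Gamma(\lambda_i)=0\ \text{ for small }B,\qquad \mathbb E|\lambda_i-\mu|\to0\ \text{ uniformly as }B\to0.\tag{13}$$

*The exponential bound.* Fix $u_1,\dots,u_n$, and put $d_i=u_i-\mu$ and $D=\sum_i|d_i|^2$. Lemma 2 with $\varepsilon=1/2$ gives $\sum_iF(\lambda_i,u_i)\le\Psi-c_3D$, where

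$$\Psi=\sum_{i:|d_i|\le r}\Gamma(\lambda_i)^\top d_i+\frac C\rho\sum_i|d_i|^2|\lambda_i-\mu|.$$

The constants are uniform over $\mathcal M$. The map $\Gamma$ is Lipschitz by Condition 2, and $|d_i|\le\sqrt K$. Hence $\Psi$ is $C\sqrt D$-Lipschitz in $(\lambda_1,\dots,\lambda_n)$.

SiLU is 2-Lipschitz, expit is $1/4$-Lipschitz, and $\sum_i|(W-W')x_i|^2\le\kappa\|W-W'\|_F^2$. So $W\mapsto(\lambda_1,\dots,\lambda_n)$ is $\sqrt\kappa\|B\|_{\rm op}$-Lipschitz. Equations (8) and (13) yield

$$\log\mathbb Ee^\Psi\le C\big\{\mathbb E|\lambda_1-\mu|+\kappa\|B\|_{\rm op}^2\big\}D\le c_3D/2$$

whenever $\|B\|_{\rm op}\le\epsilon_N$, for some $\epsilon_N>0$. This proves (9), with $t=0$ and $\mathcal E$ the whole sample space.

Let $\Omega$ be the union over $N$ of the sets $\{|a|+|w_0|\le N,\ \|B\|_{\rm op}\le\epsilon_N\}$, excluding heads whose first row is zero. Its prior probability is positive. As $\sigma\to0$, the lower limit of that probability is at least $\Pr(|a|+|w_0|\le N)$ for every $N$, so it tends to one.

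*Part (a).* Consider student parameters with

$$|a-\operatorname{logit}\mu|\le1/n,\qquad\|B\|_{\rm op}\le n^{-2},\qquad\max_i|Wx_i+w_0|\le n.$$

They satisfy $\max_i|u_\theta(x_i)-\mu|\le1/n$. For large $n$, these three independent events have prior probabilities at least $cn^{-K}$, $cn^{-2Kh}$ and $1/2$. Thus $\Lambda_n=O(\log n)$, and Lemma 1 applies. The true dispersion is at least $n\operatorname{Var}(\lambda_{11}\mid\omega)$, and this variance is positive.

*Part (b).* Put $\phi_\mu=\prod_{l\le k}(1-\mu_l)$. Survival is $\sqrt K$-Lipschitz in the hazards, so (a) gives

$$\mathbb E\,\Pi_\eta(\phi-\phi_\mu)^2=O(n^{-1}\log n).$$

The endpoints of all the stated intervals therefore tend to $\phi_\mu$ in probability. It remains to show that the fixed conditional law of $\phi_0$ has no atoms.

Write $B_l$ for the rows of the true head and $z=\mathrm{SiLU}(Z+w_0)$. Then $\log\phi_0=-\sum_{l\le k}\log(1+e^{a_l+B_lz})$. This function of $z$ is strictly concave in the direction $B_1^\top$, and the range of $z$ has nonempty interior. Hence $\phi_0$ is a nonconstant real-analytic function of $Z$, and its level sets are null.

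*Part (c).* Fix a small $\epsilon>0$. Before the new patients are added, the posterior odds of $\{|u_\theta(x_{i_*})-\mu|>\epsilon\}$ are $O_p(n^{-1}\log n)$. The new factor in (2) is at most one everywhere and at least $e^{-Cm_n}$ on the complementary event. The odds therefore grow by at most $e^{Cm_n}=n^{o(1)}$. So the posterior mean still tends to $\phi_\mu$. By boundedness, its mean squared error tends to $\mathbb E\{(\phi_\mu-\phi_0)^2\mid\omega\}\ge\operatorname{Var}(\phi_0\mid\omega)$.

*Target-only inference.* The posterior $\Pi_0$ is the conditional law of $\theta_0$. The law of $\phi$ has no atoms under the prior, and hence none under $\Pi_0$. This gives exact coverage. The posterior mean minimizes prior-averaged squared error. It therefore does at least as well as $(g_km_n)^{-1}\sum(A_{ik}-\delta_{ik})$, summed over the new patients. That estimator is conditionally unbiased, with variance at most $1/(g_km_n)$. □

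*Proof of Proposition 5.* We take the two limits in turn.

*Large centers.* Fix $p$ and condition on $\beta^0$. For patient $i$ in center $j$, let $\ell_i(\beta)$ and $\widetilde q_i(\beta)$ be the log likelihood and the guidance loss, each minus its value at $\beta=0$. Put

$$U_i=\sum_k(\delta_{ik}-A_{ik}\mu_k),\qquad V_i=\sum_kA_{ik}\mu_k(1-\mu_k).$$

The logistic function has bounded derivatives, so

$$\begin{aligned}\ell_i&=\tau U_i\beta_j-\tfrac12\tau^2V_i\beta_j^2+O(\tau^3|\beta_j|^3),\\-\widetilde q_i&=\tau^2V_i(\beta_j^0\beta_j-\tfrac12\beta_j^2)+O\{\tau^3(|\beta_j|^3+|\beta_j^0|^3)\}.\end{aligned}\tag{14}$$

Also $|\ell_i|,|\widetilde q_i|\le K\tau|\beta_j|$.

Here $\mathbb EU_i=I\tau\beta_j^0+O(\tau^2)$, while $\mathbb EU_i^2$ and $\mathbb EV_i$ tend to $I$. Summing within center $j$, the central limit theorem and the law of large numbers give

$$\tau\sum U_i\Rightarrow\beta_j^0+\xi_j,\qquad\tau^2\sum U_i^2\to1,\qquad\tau^2\sum V_i\to1,$$

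with independent standard normal $\xi_j$. By Skorokhod representation, we may take these limits to hold almost surely.

The log weight $\sum_i(\ell_i-\eta\widetilde q_i)$ then converges locally uniformly to

$$b\sum_j(y_j\beta_j-\beta_j^2/2),\qquad y_j=\beta_j^0+\xi_j/b.$$

The log weight is concave, vanishes at the origin, and is eventually negative on a large sphere. It is therefore eventually bounded above on all of $\mathbb R^p$. The posterior density relative to the prior thus stays bounded and converges pointwise. The prior has sub-Gaussian tails, so the posterior converges in total variation and in every moment. Its limit $\Pi^\infty$ is the posterior for the working model $y_j\sim N(\beta_j,1/b)$.

Write $\bar\beta_j=\Pi^\infty\beta_j$. Dominated convergence gives

$$\Pi_\eta\mathcal D_n\to\frac{\sum_k\mu_k^2(1-\mu_k)^2}{I}\sum_j\Pi^\infty\beta_j^2,\qquad\frac{\Pi_\eta\phi-\phi_0}{\tau\dot\phi}\to\bar\beta_1-\beta_1^0.\tag{15}$$

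Removing patient $i$ reweights the posterior by $e^{\eta\widetilde q_i-\ell_i}$. Hence

$$\log\mathrm{CPO}_i-\log L_\mu(o_i)=\log\Pi_\eta e^{\eta\widetilde q_i}-\log\Pi_\eta e^{\eta\widetilde q_i-\ell_i}.$$

If $|X|\le C\tau|\beta_j|$, the density bound and the prior tails give $\log\Pi_\eta e^X=\Pi_\eta X+\frac12\operatorname{Var}_{\Pi_\eta}X+O(\tau^3)$. By (14), the preceding display equals

$$\Pi_\eta\ell_i-\tfrac12\tau^2U_i^2\operatorname{Var}_{\Pi_\eta}\beta_j+O(\tau^3),$$

uniformly in $i$. Since $pm\tau^3\to0$, the criterion, minus a term free of $\eta$, converges jointly over the grid to

$$\sum_j\Big\{(\beta_j^0+\xi_j)\bar\beta_j-\tfrac12\bar\beta_j^2-\operatorname{Var}_{\Pi^\infty}\beta_j\Big\}.\tag{16}$$

*Many centers.* Now let $\beta^0$ be random again. Under $\Pi^\infty$ and given $v$, the $\beta_j$ are independent $N\{\alpha(v)y_j,\alpha(v)/b\}$, where $\alpha(v)=bv/(1+bv)$. The posterior density of $v$ relative to $\varpi$ is proportional to

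$$\exp\Big[-\frac p2\Big\{\log(v+1/b)+\frac{p^{-1}\sum_jy_j^2}{v+1/b}\Big\}\Big].$$

Almost surely, $p^{-1}\sum_jy_j^2\to s+b^{-2}$. The expression in braces converges uniformly on $[0,\bar v]$. Its limit has the unique minimizer $(s+b^{-2}-b^{-1})_+=v_\eta$. Since $\varpi$ charges every neighborhood of $v_\eta$, the posterior of $v$ concentrates there.

It follows that $p^{-1}\sum_j\Pi^\infty\beta_j^2\to\alpha^2(s+b^{-2})+\alpha/b=v_\eta$. With (15), this proves (a).

Next, $\bar\beta_1-\beta_1^0\to\alpha y_1-\beta_1^0\sim N(0,\mathcal R_\eta)$. Since $\phi$ is strictly monotone in $\beta_1$, its interval covers exactly when the interval for $\beta_1$ does. For fixed $p$, the distribution function of $\beta_1$ under $\Pi^\infty$ is strictly increasing, so the quantiles converge as $m\to\infty$. Their limits equal $\beta_1^0$ with probability zero, because $\beta_1^0$ has a continuous law given $y$. As $p\to\infty$, these quantiles tend to $\alpha y_1\pm z_{1-\gamma/2}\sqrt{\alpha/b}$. Since $\mathcal R_\eta>0$, this proves (b).

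Finally, $\bar\beta_j=y_j\,\Pi^\infty\alpha(v)$ and $\operatorname{Var}_{\Pi^\infty}\beta_j=\Pi^\infty\alpha(v)/b+y_j^2\operatorname{Var}_{\Pi^\infty}\alpha(v)$. So (16), divided by $p$, tends to

$$\alpha(s+1/b)-\tfrac12\alpha^2(s+b^{-2})-\alpha/b=\tfrac12(s-\mathcal R_\eta).$$

This proves (c). □

*Proof of Corollary 6.* For (a), take any $s>s_\eta$ and give $\varpi$ an atom at zero. The multicenter model then has

$$\Lambda_n=O(1),\qquad I\|\Sigma_n\|_{\rm op}=s,\qquad\Sigma_{n,ii}=\frac{s}{mI}.$$

Choose $m=m(p)\ge p$ growing fast enough that Proposition 5(a) holds along this sequence. The diagonal condition of Proposition 3 holds, and the right side of (11) is bounded. But $\Pi_\eta\mathcal D_n/p$ tends in probability to a positive constant, so (11) fails.

For (b), put $b=1+\eta_*$ and $s=1/b$. Then $v_{\eta_*}=b^{-2}$, $\alpha=1/(1+b)$, and

$$\mathcal R_{\eta_*}=\frac{b^2-b+1}{b^2(1+b)}<\frac1{1+b}=\mathcal R_0<s.$$

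Every other positive grid weight has $v_\eta=0$ and $\mathcal R_\eta=s$. Thus $\eta_*$ is the unique minimizer. Substituting into (7) gives the coverage. □

*Proof of Proposition 7.* Under exact guidance, the pseudo-outcomes are generated from the true hazards. When $\theta_0\sim\pi$, $\Pi^*$ is therefore the conditional law of $\theta_0$ given the outcomes, pseudo-counts and pseudo-outcomes. Additional conditioning cannot increase the minimum mean squared error, which gives the second inequality in (a). The first follows from Jensen's inequality, because $\overline\Pi_\eta\phi=\mathbb E(\Pi^*\phi\mid o_1,\dots,o_n,\theta_0)$.

For coverage, $U=\Pi^*(\phi\le\phi_0)$ satisfies $\Pr(U\le t)\le t$ for all $t\in[0,1]$. Its conditional mean given the outcomes and $\theta_0$ is $\overline U=\overline\Pi_\eta(\phi\le\phi_0)$. Hence

$$\frac\gamma2\Pr(\overline U\le\gamma/2)\le\mathbb E(\gamma-\overline U)_+\le\mathbb E(\gamma-U)_+\le\frac{\gamma^2}2.$$

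The truth therefore lies below the interval with probability at most $\gamma$. The same argument applies to the upper tail.

For (b), take the conditional expectation of the assumed expansion given the outcomes. Each term $\widetilde\delta_{ik}-N_{ik}\lambda_{ik}$ has conditional mean zero, and conditional expectation does not increase the $L^2$ norm of the remainder. □
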